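\documentclass{lipics-v2019}
\usepackage{amsmath,amssymb}
\hideLIPIcs
\nolinenumbers

\title{On synthesizing computable Skolem functions within a prefix class}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic}
\keywords{Skolem functions, computable structures, elementary diagram, prefix classes}

\newcommand{\MM}{\mathfrak{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ch}{\operatorname{chain}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty and Akshay proved that computable Skolem functions can be synthesized for all first order formulas over a computable structure exactly when its elementary diagram is decidable. We determine the prefix classes to which this characterization extends. Here a prefix class is a set $W$ of quantifier prefixes closed under subwords, and formulas may have free variables.

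Call $W$ \emph{balanced} if $\exists\forall v\in W$ implies $\exists\overline v\in W$, where $\overline v$ is the dual of $v$. For balanced $W$, synthesis is equivalent to decidability of the part of the diagram given by the prefixes in $W$ that begin with $\exists$. For every other $W$, no set of formulas gives such a characterization, even with a single binary predicate. We construct two isomorphic computable digraphs whose diagrams are equally hard, fragment by fragment, such that synthesis is computable in the first and needs precisely an oracle of PA degree in the second. We also determine which implications between synthesis for one prefix class and synthesis or decidability for another hold in all computable structures.
\end{abstract}

\section{Introduction}\label{sec:intro}

Since Skolem's work in 1920, it has been standard to replace an existential quantifier by a function that supplies its witnesses. If a formula $\exists y\,\varphi(x,y)$ is read as a specification, then a program for such a function is an implementation: on input $x$ it halts, and it returns a correct $y$ whenever there is one. The \emph{synthesis problem} asks for an algorithm that turns formulas into programs of this kind. Chakraborty and Akshay~\cite{CA22} showed that a computable structure $\MM$ admits synthesis for \emph{all} formulas iff its elementary diagram $\ED(\MM)$ is decidable. Specifications, however, often have a restricted pattern of quantifiers, and many structures have undecidable diagrams. This leads us to ask what becomes of the characterization when the quantifier prefix is restricted.

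Fragments of the elementary diagram have mostly been studied by counting quantifier alternations. A structure is $n$-decidable if the $\Sigma_n$ part of its diagram is decidable. Chisholm and Moses~\cite{CM98} built an undecidable linear order that is $n$-decidable for all $n$, and Harizanov, Knight and Morozov~\cite{HKM02} studied the degrees of these parts of the diagram. The argument of~\cite{CA22} adapts readily to each level $\Sigma_n$, and we regard that case as folklore. Other work concerns the existence of a decidable or $n$-decidable copy~\cite{HT18}, or theories in whose models the atomic diagram computes the elementary one~\cite{CMS21,HTT26}. Individual prefixes are central to the classical decision problem~\cite{BGG97}. Their expressive powers were separated by Keisler and Walkoe~\cite{KW73} and, over one binary relation, by Rosen~\cite{Rosen05}; see also~\cite{GM96,He14}. These separations concern logical equivalence, and they do not tell us when witnesses can be computed. We know of no earlier classification of prefix classes for the synthesis problem.

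We answer the following questions. As in~\cite{CA22}, a structure comes with a fixed computable presentation, and formulas may have free variables.
\begin{itemize}
\item For which prefix classes $W$ is synthesis equivalent, in all computable structures, to decidability of a fixed fragment of the diagram? We show that these are exactly the \emph{balanced} classes, those in which $\exists\forall v\in W$ implies $\exists\overline v\in W$ (Theorem~\ref{thm:main}). The theorem of~\cite{CA22} is the case of the class of all prefixes. The class $\exists^*\forall^*$ is balanced, while $\exists\forall\forall$, $\exists^*\forall\exists^*$ and $\exists^*\forall\forall\exists^*$ are not.
\item How badly does the characterization fail for an unbalanced class? Synthesis can be computable when the corresponding fragment is undecidable. In another presentation of the same digraph, with equally hard fragments, the oracles that permit synthesis are exactly those of PA degree (Theorem~\ref{thm:unbalanced}).
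\item What does synthesis for an arbitrary prefix class imply? We identify the prefixes for which it forces synthesis or decidability, and construct one digraph in which both fail for all other prefixes (Theorem~\ref{thm:realize} and Corollary~\ref{cor:implications}).
\item Is the existence of computable Skolem functions decidable for the prefix $\forall\exists$? This was left open in~\cite{CA22}. A short argument shows that it is not (Proposition~\ref{prop:ae}).
\end{itemize}
The positive half of the classification refines the proof in~\cite{CA22}. The main work is the negative half. It requires digraphs in which prescribed prefixes encode an undecidable set, although witnesses can be found for every formula whose prefix avoids them.

\section{Preliminaries}\label{sec:prelim}

Equality is always available, and formulas are in prenex normal form. A \emph{computable structure} has universe $\NN$ and an algorithm that evaluates quantifier-free formulas at given elements. We leave out finite structures, whose diagrams are decidable and which always admit synthesis. A \emph{digraph} is a structure with one binary predicate $E$.

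\medskip
\noindent{\bf Prefixes.}
A \emph{prefix} is a word over $\{\exists,\forall\}$. Its \emph{dual} $\overline u$ is obtained by exchanging the two letters. For nonempty $u$, let $\widehat u$ be the one of $u,\overline u$ that begins with $\exists$. We write $u\sqsubseteq v$, and call $u$ a \emph{subword} of $v$, if $u$ results from $v$ by deleting letters. A \emph{prefix class} is a nonempty set of prefixes closed under subwords. When an expression such as $\exists^*\forall\exists^*$ names a class, we mean its closure under subwords. By Higman's lemma~\cite{Higman52}, every set of prefixes has finitely many $\sqsubseteq$-minimal members. In particular, every prefix class is decidable.

We write $W^\exists$ for the set of members of $W$ that begin with $\exists$. A \emph{$u$-formula} has prefix $u$ and any number of free variables. A \emph{$W$-formula} is a $u$-formula with $u\in W$. If $u\sqsubseteq v$, dummy quantifiers turn a $u$-formula into an equivalent $v$-formula. If $u$ and $v$ begin with the same letter, the first quantifier can be kept in first place.

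\medskip
\noindent{\bf Fragments of the diagram.}
An \emph{instance} $\xi(\ba)$ is a formula together with values for its free variables. For a set $\Gamma$ of formulas, $\ED_\Gamma(\MM)$ is the problem of finding the truth value in $\MM$ of a given instance of a formula in $\Gamma$. An algorithm for this problem may behave arbitrarily on other inputs, so $\Gamma$ need not be decidable. For a set $V$ of prefixes, $\ED_V(\MM)$ refers to the set of $V$-formulas.

\medskip
\noindent{\bf Skolemization.}
We use the definition of~\cite{CA22}. Let $\xi(\bz)\equiv Q_1x_1\cdots Q_nx_n\,\varphi$, and let $\xi_i$ be the part following $Q_ix_i$. \emph{Skolem functions} for $\xi$ in $\MM$ are total functions $f_i$, one for each existential variable $x_i$, whose arguments are $\bz$ and the universal variables to the left of $x_i$. For all values of these arguments, with the earlier existential variables set by their own functions, the value of $f_i$ must satisfy $\xi_i$ if any value of $x_i$ does. Thus leading universal variables behave exactly like free variables. We say that $\MM$ admits \emph{$W$-synthesis} if some algorithm maps each $W$-formula to programs for Skolem functions of that formula. In \emph{$W$-synthesis relative to $X$}, both the algorithm and the programs may consult the oracle $X$.

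\medskip
\noindent{\bf Computability.}
We write $K$ for the halting set, $\le_T$ for Turing reducibility and c.e.\ for computably enumerable. An oracle has \emph{PA degree} if, for any two disjoint c.e.\ sets, it computes a set that contains the first and is disjoint from the second. No computable set has PA degree. On the other hand, for every noncomputable $Y$ there is an $X$ of PA degree with $Y\not\le_T X$~\cite{JS72}.

\section{An illustrative example}\label{sec:example}

Let $T(x,y,z)$ be $E(x,y)\wedge E(x,z)\wedge E(y,z)$, and let $\lambda(x)$ be $\exists y\exists z\,T(x,y,z)$. The method of~\cite{CA22} decides $\lambda$ by inspecting a Skolem function for $v$ in
\[
\exists v\,\big((v=x\wedge\lambda(x))\vee(v\ne x\wedge\neg\lambda(x))\big).
\]
The prenex form of this formula uses the quantifiers of both $\lambda$ and $\neg\lambda$. Suppose that we have synthesis only for $\exists\forall\forall$. Then we can still write
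\[
\exists v\forall y\forall z\,\big((v=x_0\wedge\neg T(x_0,y,z))\vee(v\ne x_0\wedge\neg T(x_1,y,z))\big).
\]
A Skolem function for this formula points to one of $x_0,x_1$ that satisfies $\neg\lambda$, provided that one does.

This can be easier than deciding $\lambda$. Suppose that the vertices have computable rational labels, and that $\lambda(x)$ holds iff the label of $x$ is below a fixed noncomputable real. Pointing to the vertex with the larger label is then always correct. Such cuts are standard examples of Jockusch's \emph{semirecursive} sets~\cite{Jockusch68}.

This observation handles just one formula. We shall need a digraph in which \emph{every} formula of the class asks for no more than such a choice among finitely many candidates, and we shall need one for each unbalanced class.

\section{Problem statement}\label{sec:problem}

For a prefix class $W$, we study three questions.
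\begin{enumerate}
\item Is there a fragment of the diagram whose decidability is necessary and sufficient for $W$-synthesis, in every computable structure?
\item Is there a corresponding criterion for the mere existence of computable Skolem functions for all $W$-formulas?
\item Which prefix fragments must be decidable if $W$-synthesis is possible, and which ones suffice for $W$-synthesis when they are decidable?
\end{enumerate}
The answers use two combinatorial notions.

\begin{definition}
A prefix class $W$ is \emph{balanced} if $\exists\forall v\in W$ implies $\exists\overline v\in W$ for every prefix $v$. Its \emph{core} is
\[
\core(W)=\{u : \widehat v\in W\text{ for every nonempty suffix $v$ of $u$}\}.
\]
\end{definition}

The core contains the empty prefix and is closed under duals and suffixes.

\begin{lemma}\label{lem:core}
$W$ is balanced iff $W^\exists\subseteq\core(W)$.
\end{lemma}
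\begin{proof}
Let $W$ be balanced and $u\in W^\exists$. A suffix of $u$ beginning with $\exists$ belongs to $W$. For a suffix $\forall v$ we have $\exists\forall v\sqsubseteq u$, and hence $\exists\overline v\in W$. So $u\in\core(W)$. Conversely, if $\exists\forall v\in\core(W)$, its suffix $\forall v$ gives $\exists\overline v\in W$.
\end{proof}

\begin{example}
The class of all prefixes, the classes $\Sigma_n$ and $\Pi_n$, and the class of prefixes of length at most $n$ are balanced. For $a\ge1$, the class $\exists^a\forall^b$ is balanced iff $b\le a$. For $b\ge1$, the class $\exists^*\forall^b\exists^*$ is unbalanced, since it contains $\exists\forall\exists^{b+1}$ but not $\exists\forall^{b+1}$.
\end{example}

It is useful to divide synthesis into two tasks. A \emph{bound} for $W$ in $\MM$ assigns a number to every instance $\exists y\,\psi(\ba,y)$ of a $W^\exists$-formula. If the instance is true, some witness must be at most that number. A \emph{selector} for $W$ takes two instances of $u$-formulas, where $\exists u\in W$, and returns one of them. If either is true, it must return a true one.

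\begin{lemma}\label{lem:tasks}
A computable structure admits $W$-synthesis relative to $X$ iff it has an $X$-computable bound and an $X$-computable selector for $W$.
\end{lemma}
\begin{proof}
Assume synthesis. The value of the Skolem function for the first variable is a bound. To select between $\alpha_0$ and $\alpha_1$, rename variables so that $\alpha_i\equiv Q_1x_1\cdots Q_nx_n\,\varphi_i$ with $\varphi_i$ quantifier-free. Then
\begin{equation}\label{eq:select}
\exists y\,Q_1x_1\cdots Q_nx_n\,\big((y=z\wedge\varphi_0)\vee(y\ne z\wedge\varphi_1)\big)
\end{equation}
has its prefix in $W$. The part after $\exists y$ is equivalent to $\alpha_0$ if $y=z$, and to $\alpha_1$ otherwise. Set $z=0$ and evaluate the Skolem function for $y$. Return $\alpha_0$ if its value is $0$, and $\alpha_1$ otherwise.

Conversely, let $N$ be the bound for an instance $\exists y\,\psi(\ba,y)$. Run through $\psi(\ba,0),\dots,\psi(\ba,N)$, each time selecting between the next instance and the one kept so far. This yields a number that is a witness if there is any. The suffixes of a prefix in $W$ belong to $W$. We can therefore apply this procedure to the existential variables of a $W$-formula from left to right. Programs for the resulting Skolem functions are obtained effectively from the formula.
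\end{proof}

\section{Digraphs with prescribed hard prefixes}\label{sec:hard}

Fix a finite nonempty set $F$ of prefixes that begin with $\exists$. Let $\Av(F)$ be the class of prefixes with no subword in $F$. We construct a digraph with a hidden set of \emph{live} vertices. Prefixes in $F$ can detect this set, while formulas with prefix in $\Av(F)$ depend on it only negatively.

Hiding a predicate behind quantifiers goes back to Marker~\cite{Marker89}. We use Fra\"iss\'e amalgamation in its effective form (see~\cite{CHMM11}), and a one-sided Ehrenfeucht--Fra\"iss\'e argument of the kind used for prefix hierarchies~\cite{GM96,Rosen05,He14}. All the properties that we need are proved below.

\medskip
\noindent{\bf Configurations.}
First consider one $w\in F$. Write
\[
w=Q_0^{k_0}Q_1^{k_1}\cdots Q_{m-1}^{k_{m-1}},\qquad s_i=k_0+\dots+k_{i-1},
\]
where every $k_i\ge1$, and $Q_i$ is $\exists$ for even $i$ and $\forall$ for odd $i$. Thus $m\ge1$, $s_0=0$ and $s_m=|w|$. For $0\le i\le m$, a \emph{node of level $i$} over a set $A$ is a tuple of $1+s_i$ distinct elements of $A$. We identify nodes of level $0$ with elements. Each node of level $i+1$ is uniquely of the form $\mu\bx$, where $\mu$ has level $i$ and $|\bx|=k_i$.

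Consider the following data on $A$:
\begin{itemize}
\item an asymmetric, hence irreflexive, edge relation $E$;
\item a set $L\subseteq A$;
\item for each node $\mu$ of level less than $m$, a possibly empty family of pairwise disjoint nonempty subsets of $A$ that contain no entry of $\mu$. These are the \emph{cells} of $\mu$.
\end{itemize}
The data give every node a \emph{status}, live or dead. A node of level $0$ is live iff it belongs to $L$. A node $\mu\bx$ of level $i+1$ is dead iff a single cell of $\mu$ contains all entries of $\bx$. A tuple $(a_0,\dots,a_n)$ is a \emph{chain} if $E(a_j,a_l)$ whenever $j<l$. The data form a \emph{$w$-configuration} if
\begin{description}
\item[(C1)] every node that has a cell is live, and
\item[(C2)] every node of level $m$ that is a chain is dead.
\end{description}

A \emph{configuration} is a disjoint union of one $w$-configuration for each $w\in F$. The parts may be empty, and the elements of the part for $w$ have \emph{sort} $w$. Edges, nodes and cells never mix sorts.

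To restrict a configuration $p$ to a subset $B$, restrict the sorts, $E$ and $L$, intersect the cells of each node over $B$ with $B$, and discard empty intersections. This preserves the status of every node over $B$, so the result $p|B$ is a configuration. We call $p$ an \emph{extension} of $p|B$. Up to the name of the new point, a finite configuration has finitely many one-point extensions, and we can list them effectively.

Write $L^p$ for the set $L$ of $p$. This set affects statuses only at level $0$. Hence adding a set $S$ of elements to $L^p$ gives a configuration, denoted by $p[S]$. Shrinking $L^p$ to the set of elements that have a cell also gives a configuration, denoted by $p^-$. Note that $p^-$ can be found without knowing $L^p$.

\begin{lemma}\label{lem:amalgam}
Configurations $p$ on $A$ and $q$ on $B$ with the same restriction to $A\cap B$ have a common extension on $A\cup B$. For finite $A$ and $B$, its edges and cells can be computed without knowing $L^p$ or $L^q$.
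\end{lemma}
\begin{proof}
Take the unions of the sort assignments, of the edge relations and of the sets $L$. For a node over $A\cap B$, merge a cell in $p$ with a cell in $q$ when they have the same nonempty intersection with $A\cap B$, and keep the remaining cells of both. Any other node over $A$ or over $B$ keeps its cells. All further nodes get no cells.

These data restrict to $p$ and $q$, so nodes over $A$ or $B$ keep their status. Only such nodes have cells, which gives (C1). There is no edge between $A\setminus B$ and $B\setminus A$. Thus every chain lies in $A$ or in $B$, which gives (C2).
\end{proof}

\medskip
\noindent{\bf Generic configurations.}
A countable configuration $G$ is \emph{generic} if, for every finite subset $A$, each one-point extension of $G|A$ is realized by an element of $G$ outside $A$. Any two generic configurations are isomorphic, by back and forth. Their existence will follow from Lemma~\ref{lem:presentation}.

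In the rest of this section, formulas use only $E$ and equality. A \emph{move} from a finite configuration $p$ is a pair $(p',b)$, where either $p'=p$ and $b$ is an element of $p$, or $p'$ is a one-point extension of $p$ with new point $b$. For $\ba$ in $p$, define $p\Vdash\xi(\ba)$ recursively. A quantifier-free formula is evaluated in the digraph of $p$. We put $p\Vdash\exists y\,\psi(\ba,y)$ if $p'\Vdash\psi(\ba,b)$ for some move $(p',b)$, and $p\Vdash\forall y\,\psi(\ba,y)$ if this holds for every move.

The relation $\Vdash$ is decidable. It holds for the prenex negation of $\xi$ iff it fails for $\xi$. If $G$ is generic, the moves from $G|A$ are, up to renaming the new point, exactly the pairs $(G|(A\cup\{b\}),b)$. Induction on the prefix therefore gives
\begin{equation}\label{eq:truth}
G\models\xi(\ba)\quad\Longleftrightarrow\quad G|A\Vdash\xi(\ba)
\end{equation}
for every finite $A$ containing $\ba$. Taking $A=\emptyset$ shows that the digraph of $G$ has a decidable theory.

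For $w\in F$, define
\[
\lambda_{w,m}\equiv\mathsf{false},\qquad
\lambda_{w,i}(\mu)\equiv\exists\bx\,\big(\ch(\mu\bx)\wedge\neg\lambda_{w,i+1}(\mu\bx)\big)\quad(i<m,\ |\bx|=k_i).
\]
Here $\ch$ is the conjunction of edge atoms saying that a tuple is a chain. Moving the quantifiers of $\lambda_{w,0}$ to the front gives a $w$-formula $\lambda_w$ with one free variable.

\begin{lemma}\label{lem:define}
Let $G$ be generic, and let $\mu$ be a node of sort $w$ and level $i$ that is a chain. Then $G\models\lambda_{w,i}(\mu)$ iff $\mu$ is live. In particular, an element of sort $w$ satisfies $\lambda_w$ iff it belongs to $L$.
\end{lemma}
\begin{proof}
We use downward induction on $i$. The case $i=m$ is (C2). Let $i<m$. Any chain $\mu\bx$ with $|\bx|=k_i$ is a node of sort $w$. By induction, $\lambda_{w,i}(\mu)$ says that some such chain is dead. If $\mu$ is dead, it has no cells, so this is false.

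Let $\mu$ be live. Restrict $G$ to the entries of $\mu$, and add $k_i$ new points $\bx$ of sort $w$, outside $L$. Add just the edges needed to make $\mu\bx$ a chain, and make the set of new points a new cell of $\mu$. Condition (C1) holds because $\mu$ is live. There are only $1+s_{i+1}$ points, so a node of level $m$ exists only if $i+1=m$. In that case, by asymmetry, the only chain of level $m$ is $\mu\bx$, which is dead. So (C2) holds. Realizing this extension in $G$, one point at a time, gives the required dead chain.
\end{proof}

\medskip
\noindent{\bf Comparing two configurations.}
We next show that a difference in $L$ can reach the edge relation only after the letters of $w$ have been played in order. Let $(p,q)$ be an ordered pair of $w$-configurations on the same finite set. At even levels we call $p$ the \emph{rich side} and $q$ the \emph{poor side}. At odd levels the roles are reversed. For $0\le t<|w|$, write $p\succeq_t q$ if the following hold.
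\begin{description}
\item[(D1)] $p$ and $q$ have the same edges, and $L^p\supseteq L^q$.
\item[(D2)] For each node $\mu$ of level $i<m$, every cell of $\mu$ on the poor side is also a cell of $\mu$ on the rich side. Each remaining cell $c$ of $\mu$ on the rich side, called a \emph{surplus cell}, satisfies
\[
\min(|c|,k_i)\le t-s_i.
\]
\end{description}
The number $t$ counts the letters of $w$ played so far. Increasing $t$ weakens the relation. From (D1), (D2) and the definition of status alone, we obtain:
\begin{description}
\item[($*$)] If a node of level $i\le m$ has different statuses in $p$ and $q$, then it is live on the rich side of level $i$, and $t\ge s_i$.
\end{description}
At level $0$ this is (D1). If a node $\mu\bx$ of level $i+1$ has different statuses, then $\bx$ lies in a surplus cell $c$ of $\mu$. The node is thus dead on the rich side of level $i$. It is live on the other side, which is the rich side of level $i+1$. Moreover $|c|\ge k_i$, so $t\ge s_i+k_i=s_{i+1}$. This proves ($*$).

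For a quantifier $Q$, let $t\cdot Q$ be $t+1$ if the letter of $w$ in position $t+1$ is $Q$, and $t$ otherwise.

\begin{lemma}\label{lem:step}
Suppose that $p\succeq_t q$ and $t'=t\cdot Q<|w|$. If $Q=\exists$, then for every one-point extension $p'$ of $p$ there is a one-point extension $q'$ of $q$ with $p'\succeq_{t'}q'$. If $Q=\forall$, then for every one-point extension $q'$ of $q$ there is a one-point extension $p'$ of $p$ with $p'\succeq_{t'}q'$.
\end{lemma}
\begin{proof}
Let $g\in\{p,q\}$ be the side whose extension $g'$ is given, let $y$ be the new point, and let $h$ be the other side. A node is \emph{new} if it contains $y$, and \emph{old} otherwise. We define data $h'$ extending $h$. Copy from $g'$ the edges at $y$, the membership of $y$ in $L$, and the cells of all new nodes.

Consider an old node $\mu$ of level $i<m$. If $y$ lies in no cell of $\mu$ in $g'$, leave the cells of $\mu$ in $h$ unchanged. Otherwise $y$ lies in a cell $c\cup\{y\}$, where $c$ is either empty or a cell of $\mu$ in $g$. Call $\mu$ \emph{exceptional} if
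\begin{itemize}
\item $c$ is a surplus cell, or
\item $c$ is empty and $\mu$ is dead in $h$.
\end{itemize}
If $\mu$ is exceptional, again leave its cells in $h$ unchanged. If not, then $c$ is empty or a cell of $\mu$ in $h$, and we give $\mu$ the cell $c\cup\{y\}$ in $h'$, in place of $c$.

\emph{Conditions (D1) and (D2).} The first is clear. The second needs checking only for the cell $c\cup\{y\}$ of an exceptional node $\mu$. We claim that $g$ is the rich side of level $i$ and that $\min(|c|,k_i)\le t-s_i$. For a surplus cell $c$, this is (D2). If $c$ is empty, then $\mu$ is live in $g$, since it has a cell in $g'$, and dead in $h$. The claim then follows from ($*$).

Since $g$ is the rich side of level $i$, we have $Q=Q_i$, and $c\cup\{y\}$ is a surplus cell of the extended pair. If $t\ge s_{i+1}$, then $k_i\le t'-s_i$, as required. Otherwise $s_i\le t<s_{i+1}$. The letter of $w$ in position $t+1$ is then $Q_i$, so $t'=t+1$ and
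\[
\min(|c|+1,k_i)\le\min(|c|,k_i)+1\le t'-s_i.
\]

\emph{Condition (C1) for $h'$.} An old node with a cell in $h'$ either had a cell in $h$, or received the cell $\{y\}$ because it was not exceptional. In both cases it is live in $h$, and hence in $h'$.

A new node $\nu$ with a cell in $h'$ has the same cell in $g'$, so it is live in $g'$. If $\nu$ has level $0$, it is $y$ and is also live in $h'$. Otherwise write $\nu=\mu\bx$, and suppose that $\bx$ lies in a cell $d$ of $\mu$ in $h'$. Either $\mu$ is new, or $y$ occurs in $\bx$ and hence in $d$. In both cases $d$ is, by construction, also a cell of $\mu$ in $g'$. This makes $\nu$ dead in $g'$, a contradiction. So $\nu$ is live in $h'$.

\emph{Condition (C2) for $h'$.} We have verified (D1) and (D2) for the extended pair, so ($*$) applies to it. Since $t'<s_m$, nodes of level $m$ have the same status in $g'$ and $h'$. The chains are also the same. Thus (C2) passes from $g'$ to $h'$.
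\end{proof}

For configurations with several sorts and a tuple $\bt=(t_w)_{w\in F}$, write $p\succeq_{\bt}q$ if the parts of each sort $w$ are related by $\succeq_{t_w}$. The constant tuples are denoted by $\mathbf0$ and $\mathbf1$. Let $w^{>t}$ be $w$ without its first $t$ letters.

\begin{lemma}\label{lem:transfer}
Let $p\succeq_{\bt}q$, and let $\xi$ be a $u$-formula, where $w^{>t_w}\not\sqsubseteq u$ for every $w\in F$. Then $p\Vdash\xi(\ba)$ implies $q\Vdash\xi(\ba)$. In particular, for every instance $\alpha$ of an $\Av(F)$-formula,
\begin{equation}\label{eq:mono}
q[S]\Vdash\alpha\quad\Longrightarrow\quad q\Vdash\alpha.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $u$. For empty $u$, apply (D1). Let $u=Qu'$, and put $t'_w=t_w\cdot Q$, computed with respect to $w$. Then $w^{>t'_w}\not\sqsubseteq u'$ for every $w$, since otherwise $w^{>t_w}\sqsubseteq u$. In particular $t'_w<|w|$.

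If $Q=\exists$, every move $(p',b)$ from $p$ is matched by a move $(q',b)$ from $q$ with $p'\succeq_{\bt'}q'$. For an old point, take $q'=q$. For a new point, apply Lemma~\ref{lem:step} in its sort and leave the other sorts unchanged. If $Q=\forall$, every move from $q$ is matched by a move from $p$ in the same way. In both cases the induction hypothesis completes the step. Finally, \eqref{eq:mono} follows from $q[S]\succeq_{\mathbf0}q$.
\end{proof}

Transferring truth is not enough for synthesis. A Skolem function has to commit to a witness before it learns which of its arguments are live. The next lemma, a property of Tarski--Vaught type, provides candidates that can be found without this information.

\begin{lemma}\label{lem:witness}
Suppose that $p\Vdash\exists y\,\psi(\ba,y)$, where the formula has its prefix in $\Av(F)$. Then either $p\Vdash\psi(\ba,b)$ for an element $b$ of $p$, or $p^-$ has a one-point extension $q'$, with new point $b$, such that $q'[L^p]\Vdash\psi(\ba,b)$.
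\end{lemma}
\begin{proof}
If the first alternative fails, then $p'\Vdash\psi(\ba,b)$ for a one-point extension $p'$ of $p$ with new point $b$. Let $u$ be the prefix of $\psi$. Every $w\in F$ begins with $\exists$ and is not a subword of $\exists u$. Hence $w^{>1}\not\sqsubseteq u$, and in particular $|w|>1$. We have $p\succeq_{\mathbf0}p^-$, so Lemma~\ref{lem:step} gives a one-point extension $q'$ of $p^-$ with $p'\succeq_{\mathbf1}q'$. Since $L^p\subseteq L^{p'}$, we also have $p'\succeq_{\mathbf1}q'[L^p]$. Now apply Lemma~\ref{lem:transfer}.
\end{proof}

\medskip
\noindent{\bf Computable presentations.}
Let $C$ be a noncomputable c.e.\ set, and fix $n_{\rm in}\in C$ and $n_{\rm out}\notin C$. A \emph{description} consists of sorts, edges and cells as above, together with a \emph{tag} in $\NN$ for each element. It is \emph{valid} if it becomes a configuration when $L$ is taken to be the set of elements with tag in $C$. We call this its \emph{underlying configuration}.

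A finite description is valid iff it becomes a configuration when $L$ is the set of elements that have a cell, and the tags of these elements belong to $C$. So the valid finite descriptions form a c.e.\ set.

\begin{lemma}\label{lem:presentation}
There is a valid description on $\NN$ whose finite restrictions are uniformly computable, and in which every valid one-point extension of a finite restriction is realized. Its underlying configuration is generic.
\end{lemma}
\begin{proof}
Enumerate all valid descriptions on sets $A\cup\{\star\}$, with $A\subseteq\NN$ finite and $\star\notin\NN$, so that each occurs infinitely often. Starting from the empty description, build valid descriptions on initial segments of $\NN$. At each stage, test whether the enumerated description has its set $A$ inside the current domain and agrees there with the current description. If so, name $\star$ by the next unused number and amalgamate by Lemma~\ref{lem:amalgam}, keeping all tags. This needs no knowledge of $C$ and preserves validity.

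The test succeeds whenever $A=\emptyset$, so the union has domain $\NN$. It is valid because a violation of (C1) or (C2) would appear in a finite restriction. Each valid one-point extension of a finite restriction is eventually treated. For genericity, tag the new point of a given extension by $n_{\rm in}$ if it is live and by $n_{\rm out}$ if it is dead.
\end{proof}

Let $G$ be this underlying configuration, and let $\MM_{F,C}$ be its digraph. The digraph is computable, and its isomorphism type does not depend on $C$. Sorts, tags and cells are not in its vocabulary, but our algorithms can compute them. In particular, they can compute $(G|A)^-$ from a finite set $A$.

For $w\in F$, let $r_{w,n}$ be the least element of sort $w$ with tag $n$. It exists by Lemma~\ref{lem:presentation} and is computable from $n$. Lemma~\ref{lem:define} gives
\begin{equation}\label{eq:code}
\MM_{F,C}\models\lambda_w(r_{w,n})\quad\Longleftrightarrow\quad n\in C.
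\end{equation}

\begin{lemma}\label{lem:decode}
For $w\in F$, every Skolem function $f$ for the first quantified variable of $\lambda_w$ in $\MM_{F,C}$ computes $C$.
\end{lemma}
\begin{proof}
Put $r=r_{w,n}$. If $n\in C$, then by Lemma~\ref{lem:define}, $f(r)$ is the first entry of a tuple $\bx$ such that $r\bx$ is a dead node of level $1$. So $f(r)$ lies in a cell of $r$. If $n\notin C$, then $r$ has no cells. Thus $n\in C$ iff $f(r)$ lies in a cell of $r$, which we can test on the restriction to $\{r,f(r)\}$.
\end{proof}

Call a formula $\xi$ \emph{blind} if $p\Vdash\xi(\ba)$ is equivalent to $p^-\Vdash\xi(\ba)$ for all finite $p$ and all $\ba$ in $p$. This notion does not depend on $C$.

\begin{lemma}\label{lem:blind}
Let $\Gamma$ be any set of formulas. An oracle $X$ decides $\ED_\Gamma(\MM_{F,C})$ iff all formulas in $\Gamma$ are blind or $C\le_T X$. If both $u$ and $\overline u$ belong to $\Av(F)$, then every $u$-formula is blind.
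\end{lemma}
\begin{proof}
By \eqref{eq:truth}, an instance of a blind formula with parameters in $A$ can be evaluated on $(G|A)^-$. With the oracle $C$ we can compute $G|A$, and so evaluate any instance.

Suppose that $\xi\in\Gamma$ is not blind, as shown by $p$ and $\ba$. Pass from $p^-$ to $p$ by adding one element to $L$ at a time. At some step the value of $\xi(\ba)$ changes, say between $q$ and $q[\{r\}]$. Given $n$, tag $r$ by $n$, and tag the other elements by $n_{\rm in}$ or $n_{\rm out}$ according to their status in $q$. This description is valid. Its underlying configuration is $q[\{r\}]$ if $n\in C$, and $q$ otherwise. By repeated use of Lemma~\ref{lem:presentation} it has a copy in our description on $\NN$, which we find by search. By \eqref{eq:truth}, the value of $\xi$ at the copy of $\ba$ tells us whether $n\in C$.

For the last statement, apply \eqref{eq:mono} to a $u$-formula and to its negation, noting that $p=p^-[L^p]$.
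\end{proof}

We now choose a semirecursive set as in Section~\ref{sec:example}. Let $(\rho_n)_{n\in\NN}$ be a computable enumeration of the rationals, and put
\[
\gamma=\sum_{n\in K}4^{-n},\qquad R=\{n:\rho_n<\gamma\}.
\]
The set $R$ is c.e., and it computes the base $4$ digits of $\gamma$. Hence $R\equiv_T K$.

\begin{proposition}\label{prop:synth}
The digraph $\MM_{F,R}$ admits $\Av(F)$-synthesis. For every noncomputable c.e.\ set $C$, the digraph $\MM_{F,C}$ admits $\Av(F)$-synthesis relative to every oracle of PA degree.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:tasks}, it suffices to give bounds and selectors.

\emph{A computable bound, for every $C$.} Let $A$ be the set of parameters of the given instance, and let $p=G|A$. Compute $p^-$ and list its one-point extensions $q'$. Turn each into a description by keeping the tags on $A$ and tagging the new point by $n_{\rm in}$ or $n_{\rm out}$, according to its status in $q'$. This description is valid, with underlying configuration $q'[L^p]$. We can therefore find by search an element that realizes it over $A$. By Lemma~\ref{lem:witness} and \eqref{eq:truth}, a true instance has a witness in $A$ or among the elements found. Return the maximum of these numbers.

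\emph{A computable selector for $C=R$.} Let $\alpha_0,\alpha_1$ be instances of $\Av(F)$-formulas with parameters in $A$, and let $p=G|A$. List $A$ as $a_1,\dots,a_l$ in nondecreasing order of the rationals indexed by the tags. For $0\le j\le l$, put $p_j=p^-[\{a_1,\dots,a_j\}]$. The set $L^p$ is an initial segment of the list and contains $L^{p^-}$, so $p=p_j$ for some $j$. Compute the two sets
\[
J_i=\{j:p_j\Vdash\alpha_i\},\qquad i=0,1.
\]
By \eqref{eq:mono}, both are initial segments of $\{0,\dots,l\}$. Return an $\alpha_i$ with $J_i\supseteq J_{1-i}$. By \eqref{eq:truth}, it is true if either instance is.

\emph{A selector from a PA degree.} Let $\alpha$ be an instance of an $\Av(F)$-formula with parameters in $A$, and let $p=G|A$. By \eqref{eq:truth} and \eqref{eq:mono}, $\alpha$ is false iff $p^-[S]\nVdash\alpha$ for some $S\subseteq A$ all of whose tags lie in $C$. So the false instances can be enumerated. Let $P_i$ be the set of pairs $(\alpha_0,\alpha_1)$ in which $\alpha_i$ is the first of the two to be enumerated, with ties assigned to $P_0$. These are disjoint c.e.\ sets. The oracle computes a set $Y\supseteq P_0$ disjoint from $P_1$. Return $\alpha_1$ on pairs in $Y$, and $\alpha_0$ on the others. If exactly one instance is true, this returns it.
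\end{proof}

We can now prove the negative half of the classification.

\begin{theorem}\label{thm:unbalanced}
For every unbalanced prefix class $W$, there are isomorphic computable digraphs $\MM_0$ and $\MM_1$, with decidable theory, such that:
\begin{enumerate}
\item For every set $\Gamma$ of formulas, the same oracles decide $\ED_\Gamma(\MM_0)$ and $\ED_\Gamma(\MM_1)$. In both digraphs, $\ED_{W^\exists}$ is Turing equivalent to $K$.
\item $\MM_0$ admits $W$-synthesis, although some $W^\exists$-formula defines an undecidable relation in it.
\item $\MM_1$ admits $W$-synthesis relative to $X$ iff $X$ has PA degree. Moreover, there is a single $W$-formula such that every oracle computing Skolem functions for it in $\MM_1$ has PA degree.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\exists\forall v\in W$ with $w=\exists\overline v\notin W$, and put $F=\{w\}$. Then $\exists\overline w\in W$. Since $W$ is closed under subwords, $W\subseteq\Av(F)$. Let $\MM_0=\MM_{F,R}$ and $\MM_1=\MM_{F,K}$. Both come from generic configurations, so they are isomorphic and have a decidable theory.

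With a dummy existential quantifier in front, $\neg\lambda_w$ is a $W^\exists$-formula. By \eqref{eq:code}, it defines an undecidable relation in both digraphs. Item~1 now follows from Lemma~\ref{lem:blind} and $R\equiv_T K$. Proposition~\ref{prop:synth} completes item~2 and shows that a PA degree suffices in item~3.

Sharing quantifiers as in \eqref{eq:select}, write
\[
\exists y\,\big((y=z_0\wedge\neg\lambda_w(z_0))\vee(y\ne z_0\wedge\neg\lambda_w(z_1))\big)
\]
as a formula with prefix $\exists\overline w\in W$. Let $f(z_0,z_1)$ be a Skolem function for $y$ in $\MM_1$. Given disjoint c.e.\ sets $S_0,S_1$, choose computable functions $e_i$ such that $n\in S_i$ iff $e_i(n)\in K$. Put $a_i(n)=r_{w,e_i(n)}$. By \eqref{eq:code}, $\neg\lambda_w(a_i(n))$ holds iff $n\notin S_i$. The displayed formula is therefore true at $(a_0(n),a_1(n))$ for every $n$. It follows that
\[
\{n:f(a_0(n),a_1(n))\ne a_0(n)\}
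\]
contains $S_0$ and is disjoint from $S_1$. So every oracle that computes $f$ has PA degree.
\end{proof}

By the facts on PA degrees recalled in Section~\ref{sec:prelim}, there is no set $Y$ such that $\MM_1$ admits $W$-synthesis relative to $X$ exactly when $Y\le_T X$. In this sense, $W$-synthesis in $\MM_1$ is not equivalent to any decision problem.

\section{Necessary and sufficient conditions for synthesis in a prefix class}\label{sec:charac}

We first record the implications that hold for every prefix class. The search for witnesses is the one used in~\cite{CA22}. In the other direction, we remove one quantifier at a time, so as to stay inside the class.

\begin{proposition}\label{prop:chain}
For a prefix class $W$ and a computable structure $\MM$, each of the following statements implies the next:
\begin{enumerate}
\item $\ED_{W^\exists}(\MM)$ is decidable.
\item $\MM$ admits $W$-synthesis.
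\item $\MM$ has a computable bound for $W$.
\item $\ED_{\core(W)}(\MM)$ is decidable.
\end{enumerate}
If $W$ is balanced, all four are equivalent.
\end{proposition}
\begin{proof}
Assume 1, and let $\exists y\,\psi(\ba,y)$ have prefix $\exists u\in W$. We can decide this instance. By adding a dummy quantifier, we can also decide instances of $u$-formulas, which gives a selector. For a bound, return $0$ if the instance is false, and search for its least witness otherwise. Lemma~\ref{lem:tasks} gives 2, and it also shows that 2 implies 3.

Assume 3. We decide instances with prefix $u\in\core(W)$ by recursion on $|u|$. Quantifier-free instances are decidable. For nonempty $u$, negate the instance if necessary, so that it has the form $\exists y\,\psi(\ba,y)$ with prefix $\widehat u\in W$. Compute its bound $N$. It is true iff one of $\psi(\ba,0),\dots,\psi(\ba,N)$ is true. The prefix of $\psi$ is shorter than $u$, and it belongs to the core, which is closed under duals and suffixes. This proves 4.

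For balanced $W$, statement 4 implies 1 by Lemma~\ref{lem:core}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For a prefix class $W$, the following are equivalent.
\begin{enumerate}
\item $W$ is balanced.
\item Every computable structure $\MM$ admits $W$-synthesis iff $\ED_{W^\exists}(\MM)$ is decidable.
\item There is a set $\Gamma$ of digraph formulas such that every computable digraph $\MM$ admits $W$-synthesis iff $\ED_\Gamma(\MM)$ is decidable.
\item In every computable structure, all $W$-formulas have computable Skolem functions iff every $W^\exists$-formula defines a decidable relation.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:chain} shows that 1 implies 2, and 2 clearly implies 3.

To see that 1 implies 4, fix a computable structure. Suppose that every $W^\exists$-formula defines a decidable relation. A given $W$-formula has finitely many subformulas of the form $\exists y\,\psi$. Each of them defines a decidable relation, and so does the corresponding $\psi$, by means of a dummy quantifier. Choosing least witnesses from left to right, and $0$ when there is none, gives computable Skolem functions.

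Suppose instead that all $W$-formulas have computable Skolem functions. We show by induction on $|u|$ that every $u$-formula with $u\in\core(W)$ defines a decidable relation. This is clear for empty $u$. Otherwise, after negating if necessary, the formula is a $W$-formula $\exists y\,\psi(\bz,y)$. It is equivalent to $\psi(\bz,f(\bz))$ for a computable $f$, and the induction hypothesis applies to $\psi$. By Lemma~\ref{lem:core}, this covers all $W^\exists$-formulas.

Finally, let $W$ be unbalanced, and take the digraphs of Theorem~\ref{thm:unbalanced}. They have the same decidable fragments, but only $\MM_0$ admits $W$-synthesis. So 3 fails. Item~2 of that theorem shows that 4 fails as well.
\end{proof}

For the class of all prefixes, statement~2 is the characterization of~\cite{CA22}, and Proposition~\ref{prop:chain} shows that computable upper bounds on witnesses already force decidability. Statement~4 gives the corresponding criterion for existence. That criterion is strictly weaker, as the linear order of Chisholm and Moses~\cite{CM98} shows.

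Among finite relational vocabularies, the binary predicate in the negative half cannot be dispensed with. With finitely many unary predicates, an instance can be evaluated from the atomic facts about its parameters and the cardinalities of the finitely many Boolean combinations of the predicates. Every computable structure of that kind has a decidable elementary diagram.

\section{Applications and complexity}\label{sec:applications}

The construction also shows that Proposition~\ref{prop:chain} extracts as much from synthesis as is possible for prefix fragments, whether or not the class is balanced.

\begin{theorem}\label{thm:realize}
For every prefix class $W$, there is a computable digraph $\MM$ such that:
\begin{enumerate}
\item $\MM$ admits $W$-synthesis, and $\ED_{\core(W)}(\MM)$ is decidable.
\item For every prefix $u\notin W$ that begins with $\exists$, some $u$-formula has no computable Skolem functions in $\MM$.
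\item For every prefix $u\notin\core(W)$, some $u$-formula defines an undecidable relation in $\MM$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ consist of the minimal members of the set of prefixes that begin with $\exists$ and lie outside $W$. It is finite by Higman's lemma. If $F$ is empty, then $W$ contains all prefixes, and we take the digraph on $\NN$ without edges. Otherwise take $\MM=\MM_{F,R}$. Since $W\subseteq\Av(F)$, item~1 follows from Propositions~\ref{prop:synth} and~\ref{prop:chain}.

A prefix $u$ as in item~2 has a subword $w\in F$. Pad $\lambda_w$ to a $u$-formula, keeping its first quantifier in first place, and apply Lemma~\ref{lem:decode}.

A prefix $u\notin\core(W)$ has a nonempty suffix $v$ with $\widehat v\notin W$. Some $w\in F$ is a subword of $\widehat v$, so $w\sqsubseteq u$ or $\overline w\sqsubseteq u$. Pad $\lambda_w$ or its negation to a $u$-formula, and apply \eqref{eq:code}.
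\end{proof}

\begin{corollary}\label{cor:implications}
Let $V$ and $W$ be prefix classes. Read ``implies'' as holding in every computable structure. Then:
\begin{enumerate}
\item $W$-synthesis implies $V$-synthesis iff $V^\exists\subseteq W$.
\item $W$-synthesis implies decidability of $\ED_V$ iff $V\subseteq\core(W)$.
\item Decidability of $\ED_V$ implies $W$-synthesis iff, for every $w\in W^\exists$, at least one of $w,\overline w$ belongs to $V$.
\end{enumerate}
Each implication that fails does so in a computable digraph.
\end{corollary}
\begin{proof}
Bounds and selectors for $V$ depend only on $V^\exists$. So the condition in item~1 is sufficient by Lemma~\ref{lem:tasks}. The conditions in items~2 and~3 are sufficient by Proposition~\ref{prop:chain}, using negation for item~3. In items~1 and~2, necessity follows from Theorem~\ref{thm:realize}.

For necessity in item~3, suppose that $w\in W^\exists$ and $w,\overline w\notin V$. Put $F=\{w\}$. For every $u\in V$, both $u$ and $\overline u$ belong to $\Av(F)$. By Lemma~\ref{lem:blind}, $\ED_V(\MM_{F,K})$ is decidable. By Lemma~\ref{lem:decode}, the $W$-formula $\lambda_w$ has no computable Skolem functions in $\MM_{F,K}$.
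\end{proof}

If the core of $W$ contains all prefixes, then so does $W$. Thus synthesis for a proper prefix class never implies, in all computable structures, that the whole elementary diagram is decidable.

\medskip
\noindent{\bf Complexity of the existence problem.}
Chakraborty and Akshay~\cite{CA22} also consider the problem of deciding, from a sentence and a program for a structure, whether computable Skolem functions exist. They prove undecidability for $\exists\forall\exists$ and $\forall\exists\exists$, and leave $\forall\exists$ open. This case follows from a classical index set calculation.

\begin{proposition}\label{prop:ae}
The set of programs for computable digraphs in which $\forall x\exists y\,E(x,y)$ has a computable Skolem function is $\Sigma^0_3$-complete.
\end{proposition}
\begin{proof}
Membership says that the given program decides a binary relation $E$, and that some program computes a total function $f$ with $\forall x\forall y\,(E(x,y)\Rightarrow E(x,f(x)))$. This is a $\Sigma^0_3$ condition.

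Given a Turing machine $e$, let $E_e(x,y)$ hold iff $e$ halts on $x$ within $y$ steps. If $f$ is a computable Skolem function, then testing $E_e(x,f(x))$ decides the domain of $e$. Conversely, if that domain is decidable, we can return the halting time on the domain and $0$ elsewhere. So a computable Skolem function exists iff the domain of $e$ is decidable. The set of such $e$ is $\Sigma^0_3$-complete~\cite[Chapter~IV]{Soare87}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The equivalence between synthesizing Skolem functions and deciding a fragment of the elementary diagram holds exactly for the balanced prefix classes. In every other class, a Skolem function may have to choose between statements that synthesis for the class cannot decide. Whether this choice is computable is not determined by the degrees of the fragments of the diagram.

Our separations concern given presentations, as does the synthesis problem itself. We have not determined which of them persist if one may pass to an isomorphic computable structure. We also leave open the classification for vocabularies with only unary functions and predicates.

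\end{document}
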